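# Universal Inequalities Between PDG Inconsistencies: Undecidable in General, Visually Provable When Certainty Is Not Reused

Claude

*Autonomous unpublished manuscript*

## Abstract

Many loss functions are the inconsistency of a probabilistic dependency graph (PDG), and several inequalities between losses can be proved by editing the graph. Does every inequality that holds for all choices of the distributions have such a proof? We show that no effective calculus can prove them all. The set of these *laws* is not recursively enumerable, even when every confidence is $1$ or $\infty$ and there is no primitive for independence, determinism, or entropy. The obstruction is the reuse of beliefs held with certainty. If the larger side does not reuse them, as with cross entropy, Rényi divergences, and the ELBO, then a calculus of five graphical moves proves every law, and recognizing laws is NP-complete. If they are reused only with certainty, the calculus remains complete and the problem is PSPACE-complete, provided the larger side has no deterministic edges. With such edges it is undecidable again. In the decidable cases, best constants solve a linear program, and every law remains true when relative entropy is replaced by any other divergence.

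## 1 INTRODUCTION

Much of the theory of machine learning rests on inequalities between losses. The ELBO bounds the log likelihood, processing data cannot increase a divergence, and Rényi divergence grows with its order. These facts are useful because they hold whatever distributions are plugged in, over alphabets of any size.

Richardson (2022) gave the three a common explanation. Each side is the inconsistency of a PDG (Richardson and Halpern 2021), and a few edits that never increase inconsistency turn one PDG into the other. He proposed such edits as a language for reasoning about losses. A modeler who adopts this language will want to know what to conclude when no proof turns up. Is the inequality false, or is the language too weak?

We answer this question. A *diagram* is a PDG whose edges carry symbols in place of particular conditional probability distributions (cpds). A *law* is an inequality $\langle\!\langle N\rangle\!\rangle\le\langle\!\langle M\rangle\!\rangle$ between inconsistencies that holds under every interpretation of the symbols. The answer depends on how $M$ treats the stochastic symbols in which it has infinite confidence. No restriction is placed on $N$.

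| A symbol held with certainty in $M$ may be | $M$ has only stochastic symbols | $M$ may also have functions |
|---|---|---|
| used once | complete calculus, NP-complete | complete calculus, NP-complete |
| reused, always with certainty | complete calculus, PSPACE-complete | undecidable |
| reused freely | undecidable | undecidable |

The bottom left entry is the least expected. Undecidability is known for conditional information inequalities (Li 2023) and, very recently, for unconditional ones (arXiv:2612.24918; arXiv:2612.33121). Those problems can express independence and functional dependence, for which stochastic diagrams have no primitive. The evidence about relative entropy alone pointed the other way: among the relative entropies of the marginals of two distributions, every linear inequality follows from monotonicity (Ibinson, Linden, and Winter 2007). Our reduction stores numbers in log probabilities and uses Bayes' rule to enforce linear equations between them.

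The positive entries say that, for a large class of losses, every valid inequality has a visual proof. Their ancestors are the homomorphism theorem for database queries (Chandra and Merlin 1977), its fractional version for valued constraints (Carbonnel, Romero, and Živný 2022), and its extension to inclusion dependencies (Johnson and Klug 1984; Rosati 2011). The new difficulty is to build a finite counterexample in which every cpd is normalized and every certain belief holds exactly.

The quantification over all cpds separates our question from earlier work on given numerical models, such as computing the inconsistency of a PDG (Richardson, Halpern, and De Sa 2023) or axiomatizing the divergence between given stochastic matrices (Sarkis and Zanasi 2026). All proofs are in Appendix A.

## 2 PRELIMINARIES

A *signature* has finitely many sorts and symbols. Each symbol has a list of input sorts and a nonempty list of output sorts, and is either *stochastic* or *deterministic*.

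**Definition 1.** A *diagram* consists of finitely many sorted variables and finitely many edges. An edge $e$ has a symbol $k_e$, tuples $S_e$ and $T_e$ of source and target variables of matching sorts, and a confidence $\beta_e\in(0,\infty]$. It is *certain* if $\beta_e=\infty$, and *soft* otherwise. Edges with deterministic symbols are always certain. □

We write an edge as $k(T|S)^\beta$ and omit $\beta=1$. A variable may occur more than once in an edge, so loops are allowed.

An *interpretation* assigns a nonempty finite alphabet to each sort and a cpd to each symbol. Deterministic symbols receive functions, which is why any positive confidence in them amounts to certainty. For a joint distribution $\mu$ on the variables of $M$, let

$$\delta_e(\mu):=\mathop{\mathbb E}_{s\sim\mu(S_e)}\boldsymbol D\big(\mu(T_e|s)\,\big\|\,k_e(\cdot|s)\big),\qquad \mathit{Inc}_M(\mu):=\sum_e\beta_e\,\delta_e(\mu).$$

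The *inconsistency* of $M$ is $\langle\!\langle M\rangle\!\rangle:=\inf_\mu \mathit{Inc}_M(\mu)$. We take $0\cdot\infty=0$, so a certain edge is a constraint on $\mu$. We do not use the qualitative scoring function of a PDG.

**Definition 2.** The inequality $\langle\!\langle N\rangle\!\rangle\le\langle\!\langle M\rangle\!\rangle$ is a *law*, written $N\preceq M$, if it holds in every interpretation. □

Disjoint union of diagrams adds their inconsistencies. The diagram $\lambda M$, with all confidences multiplied by $\lambda>0$, has inconsistency $\lambda\langle\!\langle M\rangle\!\rangle$. So laws cover all homogeneous linear inequalities between inconsistencies.

**Definition 3.** A diagram is

- *plain* if each stochastic symbol on a certain edge labels no other edge;
- *unmixed* if no symbol labels both a certain edge and a soft edge;
- *tame* if it is plain, or is unmixed and has no deterministic symbols. □

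Plain diagrams are unmixed. Every diagram whose stochastic edges have finite confidence is plain. So are Richardson's diagrams for surprisal, cross entropy, log accuracy, regularized loss, relative entropy, and the ELBO. For instance, the $\beta$-VAE loss is the inconsistency of

$$\{\,p(Z)^\beta,\ \ d(X|Z),\ \ e(Z|X)^\infty,\ \ x(X)^\infty\,\},$$

where the observation $x$ is a deterministic symbol with no inputs.

## 3 LAWS ARE UNDECIDABLE

**Theorem 1.** *There are a fixed diagram $N$, with one variable and two edges, and an algorithm that turns each $P\in\mathbb Z[t_1,\dots,t_d]$ into a diagram $M_P$, such that:*

1. *if $P$ has no root in $\mathbb N^d$, then $\langle\!\langle N\rangle\!\rangle=0$ whenever $\langle\!\langle M_P\rangle\!\rangle<\infty$;*
2. *if $P$ has such a root, then some interpretation has $\langle\!\langle M_P\rangle\!\rangle<\infty=\langle\!\langle N\rangle\!\rangle$.*

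*The diagrams have one sort and confidences in $\{1,\infty\}$. All symbols are stochastic, with at most one input and exactly one output.*

The polynomials without a root in $\mathbb N^d$ are not recursively enumerable (Matiyasevich 1970).

**Corollary 1.1.** *The set of laws is not recursively enumerable. No sound system with mechanically checkable proofs derives them all.*

The proof passes through an intermediate problem. A *linear scheme* has

- features $\phi_1,\dots,\phi_n$;
- finitely many equations, each between two nonempty sums of features, with repetition allowed;
- finitely many *transitions*, each a set $\tau$ of pairs of indices.

A *solution* is a nonempty finite set $\Omega$ with functions $\phi_i:\Omega\to[0,\infty)$ that satisfy the equations at every point. In addition, for each transition $\tau$ and each $x\in\Omega$, some $y\in\Omega$ must satisfy $\phi_i(x)=\phi_j(y)$ for all $(i,j)\in\tau$.

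**Lemma 2.** *From $P$ one can compute a linear scheme that has a solution with $\phi_1\not\equiv0$ if and only if $P$ has a root in $\mathbb N^d$.*

**Lemma 3.** *From a linear scheme one can compute a diagram $M$ of the form in Theorem 1, whose symbols include $r,b_1,\dots,b_n$, with the following property. The solutions of the scheme are exactly the pairs*

$$\Omega=\operatorname{supp}r,\qquad \phi_i(x)=-\log b_i(x|x)$$

*that arise from interpretations with $\langle\!\langle M\rangle\!\rangle<\infty$.*

Certain edges can say that one joint distribution has two factorizations. This gives multiplicative identities between probabilities, and hence linear ones between features. The soft edges serve only to keep the relevant probabilities positive. Without them the identities could degenerate to $0=0$, and indeed the diagram would be tame.

## 4 A CALCULUS FOR LAWS

A *homomorphism* of diagrams sends variables to variables and edges to edges, preserving sorts, symbols, sources, and targets. We write $M\vdash N$ if $N$ can be obtained from $M$ by finitely many of the following moves. Intermediate diagrams may have soft edges of confidence zero.

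- **Unfold.** Replace $M$ by $M'$, given a homomorphism $M'\to M$ that sends total confidence at most $\beta_e$ to each edge $e$.
- **Extend.** Add a fresh variable, or a certain edge from existing variables to distinct fresh variables.
- **Pool.** Replace $\lambda_1N\sqcup\dots\sqcup\lambda_jN$ by $N$, where $\lambda_i>0$ and $\sum_i\lambda_i=1$.
- **Identify.** If two edges have the same deterministic symbol and the same source, identify their targets.
- **Copy.** Let $e,e'$ be certain edges with the same symbol and the same source. Take two copies of the diagram, and identify $(S_{e'},T_{e'})$ in the second with $(S_e,T_e)$ in the first. Divide each finite confidence in any way between the two copies of its edge.

**Lemma 4** (Soundness). *If $M\vdash N$, then $N\preceq M$.*

Extend is the first step in Figure 2 of Richardson (2022). Unfold combines the splitting steps of that figure with his monotonicity lemma. The ELBO bound is one Unfold, and the data-processing inequality is an Extend followed by an Unfold:

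$$\begin{aligned}\{p(X)^\beta,\,q(X)^\zeta\}&\vdash\{p(X)^\beta,\,q(X)^\zeta,\,f(Y|X)^\infty\}\\&\vdash\{p(X_1)^\beta,\,f(Y|X_1)^\beta,\,q(X_2)^\zeta,\,f(Y|X_2)^\zeta\}.\end{aligned}$$

Copy is a relative of the copying argument of Zhang and Yeung (1998). It yields, for example,

$$\{p(X)^\infty,\,q(X),\,p(Y)^\infty,\,r(Y)\}\vdash\{q(Z),\,r(Z)\},$$

which says that $\boldsymbol D(p\|q)+\boldsymbol D(p\|r)\ge\boldsymbol D_{1/2}(q\|r)$. The other moves cannot prove this, because they never produce a variable that is the target of both a $q$-edge and an $r$-edge.

## 5 COMPLETENESS FOR TAME DIAGRAMS

**Theorem 5** (Completeness). *Let $M$ be tame and $N$ arbitrary. The following are equivalent.*

1. $M\vdash N$.
2. $N\preceq M$.
3. *For every choice of finite alphabets there is $C<\infty$ such that $\langle\!\langle N\rangle\!\rangle\le\langle\!\langle M\rangle\!\rangle+C$ in all interpretations on those alphabets.*

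So a bound with an additive error, however badly that error depends on the alphabets, already implies the exact law. Also, the moves use almost nothing about relative entropy.

**Corollary 5.1** (Transfer). *Let $M$ be tame and $N\preceq M$. The inequality remains true if $\boldsymbol D$ is replaced by any nonnegative function of two distributions that vanishes exactly when they are equal.*

To prove Theorem 5, we collect everything derivable from $M$ into one infinite diagram. Let $V$ be the set of variables of $M$. Let $\approx$ be the least equivalence relation on tuples over $V$ such that

- if $U\approx U'$, then selecting the same list of coordinates from both, possibly with repeats, gives equivalent tuples;
- if $e,e'$ are certain edges with the same symbol and $S_e\approx S_{e'}$, then $(S_e,T_e)\approx(S_{e'},T_{e'})$.

Equivalent tuples have the same distribution whenever the certain edges hold. For edges without sources, these are the rules for marginal identities of Hannula and Virtema (2022).

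Call $M$ *reduced* if every sort has a variable, no Identify move changes $M$, and $(X,X)\approx(Y,Z)$ implies $Y=Z$. In a reduced diagram, each pair $U\approx U'$ determines a partial bijection of $V$ sending $U'$ to $U$. Let $\Pi$ be the finite set of these maps, and let $\Phi$ be the free group on $\Pi$.

The *cover* $\mathcal U$ consists of one copy $\sigma M$ of $M$ for each $\sigma\in\Phi$. Its variables are written $\sigma\cdot v$, subject to the identifications

$$(\sigma a)\cdot v=\sigma\cdot a(v)\qquad(a\in\Pi,\ v\in\operatorname{dom}a).$$

The *extended cover* $\mathcal U^+$ is obtained by adding, for each symbol and each source tuple of the right sorts, a certain edge with distinct fresh targets, and repeating this for the new tuples indefinitely.

**Lemma 6.**

1. *Every tame $M$ can be turned into a reduced tame $M'$, with $M\vdash M'\vdash M$, by identifying variables and adding isolated ones.*
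2. *If $M$ is reduced, then $M$ derives every finite part of $\mathcal U^+$, with any soft confidences whose total over the copies of each edge $e$ is at most $\beta_e$.*

A *placement* of $N$ is a homomorphism $N\to\mathcal U^+$ that sends certain edges to certain edges. Its *load* is the vector $\ell$, indexed by the soft edges of $M$, in which $\ell_e$ is the total confidence sent to copies of $e$. The set $\Lambda$ of loads is finite. Let $\boldsymbol\beta$ be the vector of soft confidences of $M$.

**Proposition 7.** *Let $M$ be reduced and tame. If some convex combination of loads is coordinatewise at most $\boldsymbol\beta$, then $M\vdash N$. Otherwise there are interpretations $I_\varepsilon$ on fixed finite alphabets in which $\langle\!\langle M\rangle\!\rangle$ is finite and $\langle\!\langle N\rangle\!\rangle-\langle\!\langle M\rangle\!\rangle\to\infty$ as $\varepsilon\to0$.*

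Theorem 5 follows: (1) implies (2) by Lemma 4, (2) trivially implies (3), and (3) implies (1) by Lemma 6 and Proposition 7.

Applying the proposition to $CM$ shows that the infimum of the $C>0$ with $N\preceq CM$ is the value of the linear program $\min\{C\ge0:\ell\le C\boldsymbol\beta,\ \ell\in\operatorname{conv}\Lambda\}$. For rational confidences, the best constant is therefore rational or infinite.

As an example, believing $p_1,\dots,p_n$ on one variable with confidences $b\in[0,\infty)^n$ has inconsistency

$$R(b)=-\|b\|_1\log\sum_x\prod_{l:\,b_l>0}p_l(x)^{b_l/\|b\|_1},$$

a multivariate Rényi divergence. We can list all linear inequalities among these quantities.

**Corollary 7.1.** *Let $b^i$ and $c^j$ be finitely many vectors in $[0,\infty)^n$, each with at least two positive entries. Then $\sum_jR(c^j)\le\sum_iR(b^i)$ for all $p_1,\dots,p_n$ if and only if some row-stochastic matrix $\lambda$ satisfies $\sum_j\lambda_{ji}c^j\le b^i$ for every $i$.*

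The same criterion determines the cost of finding proofs. Below, the signature is part of the input and finite confidences are rational.

**Theorem 8.** *Deciding $N\preceq M$ is NP-complete for plain $M$, and is already NP-hard with one stochastic symbol and finite confidences. It is PSPACE-complete for unmixed $M$ without deterministic symbols.*

## 6 FUNCTIONS AND PRODUCTS

A tame diagram may contain functions or repeat a certain stochastic belief, but may not do both. This restriction cannot be dropped.

**Proposition 9.** *There is a fixed diagram $M$, with only certain edges, one stochastic symbol, and finitely many unary function symbols, for which $\{N:N\preceq M\}$ is not recursively enumerable.*

This $M$ asks that some maps preserve a data distribution and that some of their composites return their input. These are the familiar requirements of distribution matching and cycle consistency. The result parallels the undecidability of functional and inclusion dependencies taken together (Chandra and Vardi 1985).

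Finally, one might enlarge the language by allowing an edge to carry a mean-field label $\prod_{i\in A}q_i(X_i)$. This introduces independence, and then certainty is no longer needed for undecidability.

**Proposition 10.** *Validity of linear information inequalities reduces to recognizing laws between diagrams with product labels, finite confidences, and no conditional edges.*

The former problem is undecidable by arXiv:2612.24918 and arXiv:2612.33121. None of our other results depends on those preprints.

## 7 FINAL REMARKS

If a proposed upper bound is the inconsistency of a tame diagram, then either the bound has a visual proof or it fails by an unbounded amount on a fixed finite alphabet. Once certain beliefs may be reused freely, no effective list of moves suffices.

Our positive results treat cpds as uninterpreted symbols, so they do not address inequalities special to a family such as the Gaussians. Some simple upper bounds, such as $\boldsymbol D(p\|q)+\boldsymbol D(q\|p)$, are also not tame. We do not know whether laws are decidable when each symbol has at most one certain edge in $M$ but may have soft edges too.

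# A PROOFS

## A.1 Undecidability

**Proof of Lemma 2.** For $z\in\mathbb N^d$, let $m(z)$ list the values at $z$ of all monomials of degree at most $2\deg P$. There is an integer vector $g$ with $g\cdot m(z)=P(z)^2$. By the binomial theorem, $m(z+\mathbf e_i)=L_i\,m(z)$ for a nonnegative integer matrix $L_i$ with ones on its diagonal. In particular, $\|L_iv\|_1\ge\|v\|_1$ for $v\ge0$.

The features are a scalar $a$ and the coordinates of vectors $u,v,v^1,\dots,v^d$, indexed by these monomials. Let $\phi_1$ be the coordinate $u_0$ of $u$ at the constant monomial. The equations are

$$v=a\,m(0)+2\sum_{i=1}^dL_iv^i,\qquad g\cdot u=0.\tag{1}$$

They take the required form once we move negative terms across, write coefficients as repetitions, and add $a$ to both sides. For each $i$, one transition demands $v^i(x)=v(y)$. One more demands $u(x)=v(y)$.

Consider a solution. Let $\mathcal C$ be the set of finite nonnegative combinations of the vectors $m(z)$, so that $L_i\mathcal C\subseteq\mathcal C$. We show $v(x)\in\mathcal C$ by induction on $\|v(x)\|_1$, which takes finitely many values. The case $v(x)=0$ is clear. Otherwise each $v^i(x)$ equals some $v(y)$, and by (1) its norm is at most half that of $v(x)$. So each $v^i(x)$ lies in $\mathcal C$, and hence so does $v(x)$.

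The last transition now gives $u(x)=\sum_z\lambda_zm(z)$ with $\lambda_z\ge0$, and (1) gives $\sum_z\lambda_zP(z)^2=0$. If $u_0(x)=\sum_z\lambda_z$ is positive, then $P$ has a root.

Conversely, join $0$ to a root by an increasing lattice path $z_0,\dots,z_J$, and take $\Omega=\{o,x_0,\dots,x_J\}$. Set

$$v(x_j)=2^jm(z_j),\qquad a(x_0)=1,\qquad u(x_J)=v(x_J),$$

and set $v^i(x_j)=v(x_{j-1})$ when $z_j=z_{j-1}+\mathbf e_i$. Let all other values be zero. Then (1) holds, and every value of $v^i$ or $u$ is a value of $v$. So this is a solution, and $u_0(x_J)>0$. □

**Proof of Lemma 3.** Write $\Omega=\operatorname{supp}r$ and $f_i(x)=b_i(x|x)$. We build $M$ in parts, noting what each part forces when $\langle\!\langle M\rangle\!\rangle<\infty$.

*Positivity.* Start with a variable $W$, the edge $r(W)^\infty$, and a soft loop $b_i(W|W)$ for each $i$. The loop costs $\mathbb E_r[-\log f_i]$, so $f_i>0$ on $\Omega$. Thus $\phi_i=-\log f_i$ takes values in $[0,\infty)$ there.

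*Links.* The link $[s,K,K',s']$ consists of two fresh variables $X,Y$ with four certain edges $s(X)$, $K(Y|X)$, $K'(X|Y)$, and $s'(Y)$. It can be satisfied if and only if

$$s(x)K(y|x)=s'(y)K'(x|y)\quad\text{for all }x,y.\tag{2}$$

*Multiplication.* The gadget "$s'=f_is$" consists of the link $[s,b_i,C,s']$, where $C$ is a fresh symbol, and the loop $C(W|W)^\infty$. The loop forces $C(x|x)=1$ on $\Omega$. Taking $y=x$ in (2) gives $s'(x)=f_i(x)s(x)$ for $x\in\Omega$.

*Equations.* For each equation, use a chain of multiplication gadgets to multiply $r$ by the $f_i$ on its left side. Use a second chain for the right side. The intermediate symbols are fresh, and both chains end at the same fresh symbol. The two products then agree on $\Omega$, and taking logarithms gives the equation.

*Transitions.* For each transition $\tau$, add a link $[r,K,K',s]$ with fresh symbols $K,K',s$, and put a soft edge $r(Y)$ on its second variable. This edge costs $\boldsymbol D(s\|r)$, so $\operatorname{supp}s\subseteq\Omega$. For each $(i,j)\in\tau$, take fresh symbols $r',s'$ and add the gadgets $r'=f_ir$ and $s'=f_js$, together with the link $[r',K,K',s']$.

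Given $x\in\Omega$, choose $y$ with $K(y|x)>0$. The first link gives $s(y)K'(x|y)=r(x)K(y|x)>0$, so $y\in\Omega$. The link for $(i,j)$ gives

$$f_i(x)\,r(x)K(y|x)=f_j(y)\,s(y)K'(x|y).$$

Hence $\phi_i(x)=\phi_j(y)$ for all $(i,j)\in\tau$, and $(\Omega,\phi)$ is a solution.

*The converse.* Given a solution, put $f_i=e^{-\phi_i}$ and use the alphabet $\Omega\cup\{\bot\}$. Let $r$ be uniform on $\Omega$. Let $b_i$ keep $x\in\Omega$ with probability $f_i(x)$ and otherwise output $\bot$, and let it fix $\bot$.

In a gadget $s'=f_is$, let $s'$ be the image of $s$ under $b_i$. Let $C$ be the Bayesian inverse of $b_i$ with respect to $s$. We may take $C(y|y)=1$ for $y\in\Omega$, since only $y$ can produce $y$. The two chains of an equation end at distributions that agree on $\Omega$, and hence also at $\bot$.

For a transition, let $K$ send each $x\in\Omega$ to a witness $y$, and fix $\bot$. Let $s$ be the image of $r$ under $K$. Let $K'$ be the Bayesian inverse, with $K'(\bot|\bot)=1$. This satisfies the first link. For the link $[r',K,K',s']$, equation (2) holds on $\Omega^2$, because $f_i(x)=f_j(y)$ whenever $K(y|x)>0$. Both sides vanish when exactly one of $x,y$ is $\bot$. They agree at $(\bot,\bot)$ because both sum to one.

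All certain edges can now be satisfied together, since the links share no variables with each other or with $W$. All soft edges have finite cost. □

**Proof of Theorem 1.** Obtain $M_P$ from Lemmas 2 and 3, and let $N=\{r(W)^\infty,\ b_1(W|W)^\infty\}$. Then $\langle\!\langle N\rangle\!\rangle$ is $0$ if $\phi_1\equiv0$ on $\operatorname{supp}r$, and is $\infty$ otherwise. □

## A.2 Soundness and the Cover

**Proof of Lemma 4 and Corollary 5.1.** Let $\mu$ have finite incompatibility before a move. We find a distribution whose incompatibility after the move is no larger.

- For Unfold, give each variable the value of its image. Every edge then has the same $\delta$ as its image.
- For Extend, give a new variable any value, or sample the new targets from the new edge's cpd.
- For Pool, take the best of the marginals of $\mu$ on the copies of $N$.
- For Identify, the two targets already agree almost surely.
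- For Copy, the tuples $(S_e,T_e)$ and $(S_{e'},T_{e'})$ have the same distribution under $\mu$. Draw a sample from $\mu$. Draw a second, conditioned on its $e'$-tuple being the $e$-tuple of the first. Both samples have law $\mu$, so the total incompatibility is unchanged.

We used only that $\delta_e$ is nonnegative, depends only on $k_e$ and the law of $(S_e,T_e)$, and vanishes exactly when the edge is satisfied. With Theorem 5, this proves the corollary. □

Read a word in $\Phi$ as a composite of partial bijections. Cancelling adjacent inverse letters only enlarges its domain. Therefore, in $\mathcal U$,

$$\sigma\cdot v=\sigma'\cdot v'\iff\text{the reduced word }\sigma^{-1}\sigma'\text{ sends }v'\text{ to }v.\tag{3}$$

In particular $v\mapsto\sigma\cdot v$ is injective. The same word serves for every coordinate of a tuple, and each letter sends a tuple to an equivalent one, so

$$\sigma\cdot U=\sigma'\cdot U'\implies U\approx U'.\tag{4}$$

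**Proof of Lemma 6.** An *unrolling* of $M$ is a diagram obtained by Copy moves. Each of its edges descends from an edge of $M$. By choosing the splits suitably, we can divide each finite $\beta_e$ among the descendants of $e$ in any way. A *sheet* is a homomorphism from $M$ to an unrolling that sends each edge to one of its descendants. When we unroll further, we carry sheets along into the first copy.

*Claim. If $U\approx U'$ and $\iota$ is a sheet, then after further unrolling there is a sheet $\iota'$ with $\iota'(U')=\iota(U)$.*

The pairs for which the claim holds in both directions form an equivalence relation that is closed under selecting coordinates. Now let $e,e'$ be certain edges with the same symbol, and suppose the claim holds for their sources. It gives a sheet $\iota_1$ with $\iota_1(S_{e'})=\iota(S_e)$. Apply Copy to the edges $\iota(e)$ and $\iota_1(e')$, and let $\iota'$ be $\iota_1$ in the second copy. Then $\iota'(S_{e'},T_{e'})=\iota(S_e,T_e)$. This proves the claim.

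For part 1, use Extend to give every sort a variable. If $M$ is plain, apply Identify exhaustively. Certain edges with the same symbol and source then have the same target, so $\approx$ is equality and the diagram is reduced.

Otherwise $M$ has no deterministic symbols. Suppose $(Y,Z)\approx(X,X)$ with $Y\ne Z$. By the claim, the original sheet identifies $Y$ with $Z$ in some unrolling. Put all the confidence on that sheet, and Unfold to obtain $M$ with $Y$ and $Z$ identified. Repeat until the diagram is reduced. In both cases tameness is preserved, and Unfold reverses each step.

For part 2, let $\Theta$ be a finite subtree of the Cayley graph of $\Phi$ containing $1$. Working outward from $1$, the claim gives sheets $\iota_\sigma$ in a common unrolling, for $\sigma\in\Theta$, such that $\iota_{\sigma a}(v)=\iota_\sigma(a(v))$ along each edge of $\Theta$. By (3), these define a homomorphism from $\bigcup_{\sigma\in\Theta}\sigma M$ to the unrolling. So Unfold derives this union, with any allowed confidences. Every finite part of $\mathcal U^+$ lies in such a union followed by finitely many Extend moves, and a final Unfold discards the rest. □

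## A.3 Finite Counterexamples

Fix a reduced tame $M$ and a diagram $N$. Let $n\ge1$ bound the number of variables of $N$, and let $m\ge2$ bound its number of edges. We shall replace $\mathcal U^+$ by a finite structure that offers $N$ no new loads. The first step uses the following theorem.

**Theorem** (Herwig and Lascar 2000, Theorem 3.2). *Let $\mathcal F$ be a finite set of finite structures in a finite relational language. Call a structure $\mathcal F$-free if no member of $\mathcal F$ maps homomorphically into it. Suppose a finite structure has an $\mathcal F$-free extension in which each of a given set of its partial automorphisms extends to an automorphism. Then it has a finite such extension.*

**Lemma 11.** *There are a finite sorted set $B\supseteq V$ and a group $G$ of sort-preserving permutations of $B$ such that:*

1. *two tuples over $V$ lie in the same $G$-orbit if and only if they are $\approx$-equivalent;*
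2. *for any $g_1,\dots,g_m\in G$ there are $\sigma_1,\dots,\sigma_m\in\Phi$ such that $g_iv=g_jv'$ implies $\sigma_i\cdot v=\sigma_j\cdot v'$, for all $v,v'\in V$.*

*If $M$ is plain, $G$ can be taken trivial.*

*Proof.* If $M$ is plain, then $\approx$ is equality, and we take $B=V$.

Otherwise let $\bar v$ list $V$. Regard the variables of $\mathcal U$ as a structure with one relation, which holds of the tuples $\sigma\cdot\bar v$. The group $\Phi$ acts by automorphisms. Identify $V$ with the substructure $1\cdot V$. The action of $a\in\Pi$ extends the partial map $a$, which is therefore a partial automorphism of $V$.

Let $\mathcal F$ consist of the structures with at most $m|V|$ elements that have no homomorphism to $\mathcal U$. The theorem gives a finite $\mathcal F$-free extension of $V$, with automorphisms extending the maps in $\Pi$. Let $G$ be the group they generate, acting on $B=GV$.

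The substructure on $\bigcup_ig_iV$ cannot belong to $\mathcal F$, so it maps to $\mathcal U$. This map sends each $g_i\bar v$ to some $\sigma_i\cdot\bar v$, which proves part 2. By part 2 and (4), tuples in the same orbit are equivalent. The converse holds by the choice of $\Pi$. Finally, equivalent variables have the same sort, so we may give $gv$ the sort of $v$. □

An *entry* is a triple $(k,s,t)$ of a symbol, an input tuple, and an output tuple. It is *basic, of type $e$*, if $e$ is an edge of $M$ with symbol $k$ and $(s,t)=g(S_e,T_e)$ for some $g\in G$. An entry may have several types. The pair $(k,s)$ is *occupied* if some entry $(k,s,t)$ has a certain edge as a type.

At unoccupied pairs, the cpds need somewhere harmless to put their mass. The next lemma provides it. It is in the spirit of the finite-model constructions of Gogacz and Marcinkowski (2017), but we give a direct proof.

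**Lemma 12.** *There are a finite sorted set $A\supseteq B$ and, for each unoccupied pair $(k,s)$ over $A$, a default entry $(k,s,J(k,s))$ with all outputs outside $B$, such that the following holds. Suppose $\omega$ assigns values in $A$ to the variables of $N$, and every edge lands on a basic or a default entry. Choose a type for each edge of the first kind. Then some homomorphism $N\to\mathcal U^+$ sends each such edge to a copy of its chosen type, and sends the other edges to added edges.*

*Proof.* Let $\mathbb T$ be the least set that contains $B$ and contains a formal term $k_j(s)$ for each unoccupied pair $(k,s)$ over $\mathbb T$ and each output position $j$. The *head* of this term is $(k,j)$. A *step* $(k,j,i)$ leads from $k_j(s)$ to its argument $s_i$.

For a nonempty word $w$ of at most $n$ steps, let $d_w(t)$ count, modulo $n+1$, how many steps of $www\cdots$ can be followed from $t$. If $w$ begins with $(k,j,i)$ and $w'$ is its rotation by one step, then

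$$d_w(k_j(s))=1+d_{w'}(s_i)\pmod{n+1}.\tag{5}$$

In all other cases $d_w(t)=0$. The *label* of an element of $B$ is the element itself. The label of any other term is its head together with all the numbers $d_w$. By (5), the label of $k_j(s)$ is determined by $k$, $j$, and the labels of $s$.

Write $t\equiv_0t'$ if the labels agree. Write $t\equiv_{h+1}t'$ if the labels agree and corresponding arguments, if any, are $\equiv_h$-equivalent. Each of these relations has finitely many classes, refines the previous one, and leaves each element of $B$ alone in its class. If $s\equiv_hs'$, then $(k,s)$ is unoccupied exactly when $(k,s')$ is, and in that case $k_j(s)\equiv_{h+1}k_j(s')$. So we may define

$$A:=\mathbb T/{\equiv_n},\qquad J(k,[s]):=\big([k_j(s)]\big)_j .$$

Given $\omega$, pull back $\equiv_0,\dots,\equiv_n$ to the variables of $N$. This is a chain of $n+1$ partitions of a set with at most $n$ elements. So those at some levels $h$ and $h+1$ coincide. Call this partition $\sim$.

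Suppose $X\sim Y$, where $X$ and $Y$ are targets of edges that land on default entries. Since their values agree at level $h+1$, these edges have the same symbol, $X$ and $Y$ occupy the same output position, and the sources agree at level $h$. The sources are thus $\sim$-equivalent. So every class containing such a target has a well-defined head and list of argument classes.

No class can be reached from itself by passing to arguments. A shortest such cycle would spell a word $w$ with $1\le|w|\le n$, and (5) would give $|w|\equiv0\pmod{n+1}$.

For each edge $f$ landing on a basic entry, choose $g_f\in G$ witnessing its chosen type, and obtain $\sigma_f$ from Lemma 11. Now map the classes to $\mathcal U^+$ as follows.

- A class with value $g_fv$ goes to $\sigma_f\cdot v$. This is well defined by Lemma 11.
- A class with head $(k,j)$ goes, recursively, to the $j$th target of the added $k$-edge at the images of its argument classes. Its values lie outside $B$, so this case is disjoint from the first.
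- Any other class goes to an arbitrary variable of its sort.

This is the required homomorphism. □

**Proof of Proposition 7.** Suppose $\sum_i\lambda_i\ell^i\le\boldsymbol\beta$ is a convex combination of loads, with each $\lambda_i>0$. The corresponding placements map $\bigsqcup_i\lambda_iN$ into a finite part of $\mathcal U^+$. Give each soft edge of that part the total confidence sent to it. Lemma 6 derives this part, Unfold gives $\bigsqcup_i\lambda_iN$, and Pool gives $N$.

Suppose instead that $\operatorname{conv}\Lambda$ is disjoint from $\{\ell:\ell\le\boldsymbol\beta\}$. Strict separation gives $c\ge0$ and $\eta>0$ with

$$c\cdot\ell\ge c\cdot\boldsymbol\beta+\eta\quad\text{for all }\ell\in\Lambda.\tag{6}$$

As $\Lambda$ is finite, we may perturb $c$ and shrink $\eta$ so that every $c_e>0$. If $\Lambda$ is empty, any positive $c$ will do.

For small $\varepsilon>0$, define $I_\varepsilon$ on the alphabets $A$ as follows.

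- If $(k,s)$ is occupied, let $k(\cdot|s)$ be uniform on those $t$ for which $(k,s,t)$ has a certain type.
- Otherwise, give each basic entry $(k,s,t)$ probability $\varepsilon^{c_e}$, where $e$ is a type of the entry with least $c_e$. Call these entries *rare*. Give the remaining mass to the default entry.

Deterministic symbols receive functions. Indeed, they have no rare entries, and if one occurs in $M$, then $G$ is trivial and its edges with equal sources have equal targets.

*The inconsistency of $M$.* Let $\mu$ be the law of the assignment $v\mapsto gv$, for uniform $g\in G$. Let $e$ be certain. The pair $g(S_e,T_e)$ is uniform on its orbit. If a certain edge $e'$ with the same symbol has its source in the orbit of $S_e$, then $S_e\approx S_{e'}$ by Lemma 11. It follows that $(S_e,T_e)\approx(S_{e'},T_{e'})$, so the two edges have the same orbit. Hence $\mu(T_e|s)$ is exactly the uniform distribution $k_e(\cdot|s)$, and $e$ is satisfied.

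Since $M$ is unmixed, a soft edge $e$ never lands on an occupied pair. Its entry therefore has probability at least $\varepsilon^{c_e}$, and

$$\langle\!\langle M\rangle\!\rangle\le(c\cdot\boldsymbol\beta)\log(1/\varepsilon).\tag{7}$$

*The inconsistency of $N$.* Let $\mathit{Inc}_N(\nu)<\infty$, and draw $\omega\sim\nu$. Every edge lands on an entry of positive probability, which is basic or default. Since $\nu$ satisfies the certain edges of $N$, the probability that any of them lands on a rare entry is $o(1)$ as $\varepsilon\to0$, uniformly in $\nu$.

Outside this event, apply Lemma 12, choosing a type with least $c_e$ for each rare entry. The result is a placement. If $\Lambda$ is empty this is impossible, so $\langle\!\langle N\rangle\!\rangle=\infty$ for small $\varepsilon$, and we are done. Otherwise, with $\ell$ the load of the placement, (6) gives

$$\sum_{f\text{ soft in }N}\beta_f\log\frac1{k_f(\omega(T_f)\mid\omega(S_f))}\ \ge\ (c\cdot\ell)\log\frac1\varepsilon\ \ge\ (c\cdot\boldsymbol\beta+\eta)\log\frac1\varepsilon .$$

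The left side is nonnegative for every $\omega$. Its expectation exceeds $\mathit{Inc}_N(\nu)$ by $\sum_{f\text{ soft}}\beta_f\mathrm H_\nu(T_f|S_f)$, which is bounded because $A$ is fixed. Thus

$$\langle\!\langle N\rangle\!\rangle\ge(1-o(1))(c\cdot\boldsymbol\beta+\eta)\log(1/\varepsilon)-O(1).$$

Subtracting (7) completes the proof. □

**Proof of Corollary 7.1.** Let $M$ have one variable $X_i$ for each $b^i$, and let $N$ have one variable $Y_j$ for each $c^j$. A variable of $\mathcal U^+$ outside $\mathcal U$ is the target of only one edge. So a placement sends each $Y_j$ to a copy of some $X_i$ with $\operatorname{supp}c^j\subseteq\operatorname{supp}b^i$, and adds $c^j$ to the load there. Every such choice is a placement. Mixtures of these choices give exactly the row-stochastic matrices that respect supports, and the stated inequality already forces that condition. □

## A.4 Complexity

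**Proof of Theorem 8.** *Upper bounds.* By Proposition 7 and Carathéodory's theorem, it suffices to reduce $M$, guess polynomially many placements, and solve a linear program.

The image of a placement is no larger than $N$. Listing its added edges in order of creation shows that it arises by Extend moves from a diagram $N_0$ contained in $\mathcal U$. Conversely, any homomorphism $N_0\to\mathcal U$ extends along Extend moves to a homomorphism into $\mathcal U^+$. So we need only certify a map $N_0\to\mathcal U$, along with the edge of $M$ that each image edge copies.

If $M$ is plain, reduction takes polynomial time and $\approx$ is equality. By (4), the map $\sigma\cdot v\mapsto v$ retracts $\mathcal U$ onto $M$. A map $N_0\to M$ is then a certificate, and the problem is in NP.

For unmixed $M$, we first decide $\approx$ in polynomial space. Call certain edges $e,e'$ *matched* if they have the same symbol and equivalent sources. Then $U\approx U'$ exactly when $U$ can be turned into $U'$ by repeatedly replacing a selection of coordinates from $(S_e,T_e)$ by the same selection from $(S_{e'},T_{e'})$, for matched $e,e'$. Given the matched pairs, this is reachability among tuples of polynomial length. The matched pairs themselves are found in polynomially many rounds of such tests. So reduction also takes polynomial space.

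The copies of $M$ used by the edges of $N_0$ span a subtree of the Cayley graph. Suppress its unused nodes of degree two. What remains is a tree of polynomial size, whose edges are labeled by composite partial bijections, all of which lie in $\Pi$. By (3), gluing copies of $M$ along this tree reproduces all identifications among the used copies. Conversely, any tree of copies glued along maps in $\Pi$ maps to $\mathcal U$. We guess the tree and the map from $N_0$, and test the labels using $\approx$. The problem is therefore in NPSPACE, which equals PSPACE.

*NP-hardness.* Encode a graph as a diagram $N$ with edges $p(X,Y)$ and $p(Y,X)$ for each adjacent pair. Encode a triangle in the same way as $M$, with each confidence exceeding the number of edges of $N$. A placement cannot use the added $p$-edge, since its reverse is absent. So $N\preceq M$ exactly when the graph is 3-colorable.

*PSPACE-hardness.* We adapt the reduction of Casanova, Fagin, and Papadimitriou (1984). Take a deterministic machine using $n$ cells, with a unique accepting configuration, in which it halts. Write configurations as words of length $n$ in which one letter carries the head and state. Moves are then rewritings $ab\to a'b'$ of adjacent letters involving the head.

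Let $M$ have a variable $X_{i,a}$ for each position $i$ and letter $a$, all of one sort. A configuration is then a tuple of variables. For each rewriting and position $i$, add two certain edges with no sources and a common fresh symbol, whose targets are

$$(X_{i,a},X_{i+1,b},\bar X)\quad\text{and}\quad(X_{i,a'},X_{i+1,b'},\bar X).$$

Here $\bar X$ lists all variables at the other positions. This diagram is reduced, and two configurations are $\approx$-equivalent exactly when forward and backward moves connect them. By determinism, the initial configuration $U$ is equivalent to the accepting one $U'$ exactly when the machine accepts.

Add soft edges $q(U)$ and $r(U')$, and let $N=\{q(\bar Z),r(\bar Z)\}$ for a tuple $\bar Z$ of $n$ distinct variables. A placement cannot use added edges, since their targets are not targets of any other edge. So a placement exists exactly when $U\approx U'$, and its load is then $(1,1)$. Thus $N\preceq M$ exactly when the machine accepts. □

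## A.5 Functions and Products

**Proof of Proposition 9.** There is a finitely presented group $\Gamma$ for which it is undecidable whether a given word is trivial in every finite quotient (Slobodskoi 1981; see Bridson and Wilton 2015). The words that survive in some finite quotient are recursively enumerable, so the remaining words are not. Take the generating set to be closed under inverses, and include the words $ss^{-1}$ among the relators.

Let $M$ contain $p(X)^\infty$. For each generator $s$, add a deterministic edge $f_s(Y_s|X)$ and the edge $p(Y_s)^\infty$. For each relator, add a directed cycle of $f$-edges through $X$ that spells it. Then $\langle\!\langle M\rangle\!\rangle=0$ if every $f_s$ preserves $p$ and every relator fixes $\operatorname{supp}p$ pointwise. Otherwise $\langle\!\langle M\rangle\!\rangle=\infty$.

In the first case $\Gamma$ acts on the finite set $\operatorname{supp}p$. Every action on a nonempty finite set arises in this way, with $p$ uniform. Let $N_w$ consist of $p(X)$ and a cycle through $X$ spelling $w$, so that

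$$\langle\!\langle N_w\rangle\!\rangle=-\log p(\{x:w\text{ fixes }x\}).$$

Then $N_w\preceq M$ exactly when $w$ is trivial in every finite quotient. □

**Proof of Proposition 10.** Consider an inequality $\sum_Ac_A\mathrm H(X_A)\ge0$, and put $\rho_i=\sum_{A\ni i}c_A$. Chan (2003) shows that it is valid if and only if every $\rho_i\ge0$ and it stays valid after $\sum_i\rho_i\mathrm H(X_i|X_{-i})$ is subtracted from its left side. We may therefore assume that every $\rho_i=0$.

Give each $X_i$ its own sort, and let both diagrams contain $r(X_1,\dots,X_n)$. For each nonempty $A$, add the edge $\prod_{i\in A}q_i(X_i)$ with confidence $|c_A|$, placing it in $M$ if $c_A<0$ and in $N$ if $c_A>0$. Each $q_i$ has the same total confidence in both diagrams. So whenever $\mathit{Inc}_M(\mu)$ is finite, the terms $\mathbb E_\mu\log q_i$ cancel, and

$$\mathit{Inc}_M(\mu)-\mathit{Inc}_N(\mu)=\sum_Ac_A\mathrm H_\mu(X_A).\tag{8}$$

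Thus a valid inequality gives $N\preceq M$.

An invalid inequality fails for some variables $X_i=gG_i$, where the $G_i$ are subgroups of a finite group and $g$ is a uniform element of it (Chan and Yeung 2002). Let $r$ be their joint law, and let each $q_i$ be uniform. Both incompatibilities are convex and invariant under the group, and are finite only for distributions on the single orbit $\operatorname{supp}r$. Averaging over the group shows that both are minimized at $r$. Then (8) gives $\langle\!\langle M\rangle\!\rangle<\langle\!\langle N\rangle\!\rangle$. □
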